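# Frank-Wolfe Is Dimension-Free for Poisson Phase Retrieval with Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Odor et al. proved that the Frank-Wolfe algorithm converges on the convex formulation of Poisson phase retrieval, although the gradient is unbounded. The known bounds require at least as many iterations as there are detected photons, yet their largest experiment needed fewer than a hundred. We prove a dimension-free bound for $n$ complex Gaussian measurements of a signal in $\mathbb C^p$, where $p\log^Cp\le n\le p^2$. We fix the trace and run the standard algorithm with exact eigenvectors from a multiple of the identity, with step sizes $1/(t+K+1)$ for an absolute constant $K$. With high probability, the $t$-th iterate has relative error $O(1/t)$, and its objective residual per photon has exact order $(\log t)/t^2$. All constants are absolute. The guarantee holds for $t\le p^{1/5}$, until the error reaches the shot-noise level of a single measurement, up to logarithmic factors.

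## 1. Introduction

In phase retrieval, an unknown signal $x^\natural\in\mathbb C^p$ is observed only through the intensities $|a_i^Hx^\natural|^2$, $i=1,\dots,n$. A photon-counting detector reports independent Poisson variables $y_i$ with these means. We write $N:=\sum_iy_i$ for the total count and $\rho:=\|x^\natural\|_2^2$.

Using the lifting $X^\natural:=x^\natural(x^\natural)^H$ of PhaseLift [2], Odor et al. [1] relaxed maximum-likelihood estimation to a convex program. We study its fixed-trace form,

$$
f^\star:=\min\{f(X):X\succeq0,\ \operatorname{Tr}X=c\},\qquad
f(X):=\sum_{i=1}^n\big[a_i^HXa_i-y_i\log(a_i^HXa_i)\big],\tag{1}
$$

with their choice $c=N/n$. They proved that the Frank-Wolfe algorithm converges at the rate $O(1/t)$. Two gaps remain between the theory and their experiments.

1. **The constant.** The best subsequent bound for the standard algorithm has order $N^2/t$ [4]. The natural scale of the objective residual is $N$, so this bound says little before $t\approx N$. In [1], 75 iterations recovered a signal of dimension about $2.6\times10^6$.
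2. **The rate.** The residuals observed in [1] decay like $t^{-1.89}$.

For Gaussian measurements, under the conditions of Theorem 5.1 and with step sizes $1/(t+K+1)$, we prove that for $t\ge2$

$$
\|X_t-X^\natural\|_*\lesssim\frac{\|X^\natural\|_*}{t},\qquad f(X_t)-f^\star\asymp\frac{N\log t}{t^2}.
$$

Thus any fixed relative accuracy above the noise level is reached in a number of iterations independent of $p$, $n$ and $N$. The algorithm uses no truncation, smoothing, randomization or line search. We know of no earlier dimension-free guarantee for the standard algorithm on this problem.

## 2. Poisson Phase Retrieval by the Frank-Wolfe Algorithm

Minimizing a linear function over the feasible set of (1) is an eigenvector problem. As in [1], every new atom has rank one and trace $c$.

**Algorithm 1.** Set $X_0=(c/p)I$. For $t=0,1,\dots$:

1. Compute a unit eigenvector $v_t$ for the smallest eigenvalue of $\nabla f(X_t)$.
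2. Set $X_{t+1}=(1-\tau_t)X_t+\tau_t\,c\,v_tv_t^H$.

The step sizes $\tau_t\in(0,1)$ are fixed in advance. The signal estimate $\hat x_t$ is a leading eigenvector of $X_t$, scaled to have norm $\sqrt c$.

## 3. A Rule for Setting the Step Sizes

Define

$$
T_t:=\prod_{k<t}(1-\tau_k)^{-1},\qquad\theta_t:=T_{t+1}-T_t .
$$

Then $T_0=1$, and

$$
\frac{T_t}{c}X_t=\frac Ip+\sum_{k<t}\theta_kv_kv_k^H.\tag{2}
$$

So $\theta_k$ is the weight of the $k$-th atom relative to that of the initial point. Our rule is to keep $\theta_k\le\theta_*$, a small absolute constant. Two examples follow.

- If $\tau_t=1/(t+K+1)$, then $T_t=1+t/K$ and $\theta_t=1/K$. The rule holds for all $t$ once $K\ge1/\theta_*$.
- If $\tau_t=2/(t+K+1)$, then $T_t=\frac{(t+K)(t+K-1)}{K(K-1)}$. The rule holds while $t+K\le\theta_*K(K-1)/2$.

The schedule of [1] is the second example with $K=2$. Our theorem needs a larger offset.

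## 4. Review of Existing Guarantees

The classical analysis [3] assumes bounded curvature, which fails for (1). After [1], Frank-Wolfe methods were analyzed for self-concordant objectives in [5, 6]. Zhao and Freund [4] treated logarithmically homogeneous barriers and obtained $O(N^2/t)$ for (1), after an initial phase.

A worst-case analysis cannot remove the dimension. Let the $a_i$ be the coordinate vectors scaled by $\sqrt p$, let half of the counts equal $1$, and let the others vanish. The gradient is diagonal, so each atom may be a coordinate vector. After $p/4$ steps, at least $p/4$ positive counts still have fitted value at most $1/2$. The residual is therefore of order $N$, whatever the step sizes.

Faster rates are known for smooth objectives with additional structure. Open-loop step sizes can beat $1/t$ under growth or sharpness conditions [7, 8]. On the spectrahedron, Garber [9] proved linear convergence to a rank-one solution when the optimal gradient has an eigengap, and methods with additional types of steps relax this assumption [10]. These bounds depend on constants of the instance. In our problem the gradient is unbounded, and in the noiseless limit it vanishes at the solution, so there is no eigengap there.

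Other algorithms do have bounds that are nearly free of the dimension. The matrix version of Cover's method [11] has one, but it computes full matrix logarithms and exponentials. Non-convex methods [12, 13, 14] converge linearly under Gaussian measurements, and [13] covers Poisson noise. Their iteration counts are better than ours. Our subject is the behavior of the convex method of [1].

We borrow two ideas. The first is to view Frank-Wolfe as a subgradient method on the dual [15]. The second is to control one measurement by comparison with a run that does not depend on it, as in the leave-one-out analyses of [14, 16].

## 5. Convergence Guarantee

Let $a_1,\dots,a_n$ be independent $\mathcal{CN}(0,I_p)$ vectors, and let $x^\natural$ be fixed. Then $\rho$ is the expected count per measurement.

**Theorem 5.1.** *There are absolute constants $\theta_*,C,p_0>0$ with the following property. Let $p\ge p_0$ and $p\log^Cp\le n\le p^2$. With probability at least $1-n^{-10}$, the following hold for every $t$ such that*

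$$
\theta_k\le\theta_*\ \text{ for all }k<t,\qquad t\le p^{1/5},\qquad T_t\le\frac{\sqrt\rho}{\log^Cp}.\tag{3}
$$

1. *The estimation error satisfies $\|X_t-X^\natural\|_*\le3\|X^\natural\|_*/T_t$.*
2. *The objective residual satisfies*
$$
\frac1C\,\frac{N\log(2T_t)}{T_t^2}\le f(X_t)-f^\star\le C\,\frac{N\log(2T_t)}{T_t^2}.
$$
3. *The smallest eigenvalue of $\nabla f(X_t)$ is separated from the others by at least $\|\nabla f(X_t)\|/(CT_t)$.*

Part 1 and the Davis-Kahan theorem give the following.

**Corollary 5.2.** *In the same setting, take $\tau_t=1/(t+K+1)$ with $K=\lceil1/\theta_*\rceil$. Let*
$$C'\max\{p^{-1/5},\ \rho^{-1/2}\log^Cp\}\le\epsilon\le1,$$
*where $C'$ is an absolute constant. With probability at least $1-n^{-10}$, after $t=O(1/\epsilon)$ iterations,*
$$\min_\phi\|\hat x_t-e^{\mathrm i\phi}x^\natural\|_2\le\epsilon\|x^\natural\|_2 .$$

Suppose that $n/p$ is polylogarithmic and $\rho\le p^{2/5}$. The smallest permitted $\epsilon$ is then $\sqrt{p/N}$, up to logarithmic factors. This is the order shown to be unimprovable in [13], for the real-valued model with $n$ proportional to $p$.

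We outline the proof. The residue of the initial point keeps every fitted intensity above about $c/T_t$. It also gives the gradient a small eigengap along the trajectory, and the step-size rule keeps the steps short relative to this gap. While the gap lasts, the atoms behave like preconditioned gradient descent on a weighted least-squares loss, and their weighted errors have a small sum.

The main task is to show that no single measurement closes the gap. We resample one measurement vector and compare the two runs. A direct energy estimate loses a factor $T_t$, because the curvature of the logarithm grows at the darkest measurements. Those measurements form only a $1/T_t$ fraction of the total, and Gaussian concentration shows that they receive only that fraction of the perturbation. The two factors cancel.

## 6. Relation to the Reported Numerical Results

We report no new experiments. Theorem 5.1 establishes, in a Gaussian model, both effects observed in [1]: a small iteration count at large dimension, and a decay slightly slower than $t^{-2}$. It does not apply directly to those experiments, which use coded diffraction patterns, a random initial iterate, inexact eigenvectors and the steps $2/(t+3)$.

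## 7. Discussion

By part 3, the Lanczos method converges geometrically on each subproblem, gaining a constant factor every $O(\sqrt{T_t})$ products. We have not analyzed how eigenvector errors propagate.

The exponent $C$ is not optimized. The first atom is essentially the untruncated spectral estimate, which is unreliable with fewer than about $p\log p$ measurements [13]. So some logarithmic oversampling is inherent in our argument.

Coded diffraction patterns remain open, since we use independence of the measurement vectors. The schedule $2/(t+3)$ also remains open, since it discards the initial point too quickly for our eigengap argument.

## 8. Proofs

### 8.1 Notation and standard facts

Put $L=\log n$, $\eta=L^{-B}$ and $\varepsilon=\eta^6$. The symbol $\lesssim$ hides an absolute constant, and $\lessapprox$ hides an absolute power of $L$. Neither depends on $\theta_*$ or $B$. We choose $\theta_*\le1$ small, then $B$ large, and finally $C$ and $p_0$ large. In particular, $p/n\le\varepsilon^2$. The $c_i$ are positive absolute constants.

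Let $T_{\max}$ be the largest $T_t$ allowed by (3). Let

$$x=x^\natural/\sqrt\rho,\qquad z_i=a_i^Hx,\qquad\lambda_i=|z_i|^2 .$$

Then $a_i=\bar z_ix+\tilde a_i$, where the $\tilde a_i$ are standard Gaussian on $x^\perp$ and independent of $(z,y)$. **From now on, $y_i$ and $X_t$ denote $y_i/c$ and $X_t/c$.** The symbol $\Pi_i$ denotes an absolute constant times an absolute power of $1+\lambda_i$, and may change from line to line.

For $1\le T\le T_{\max}$, write

$$s=1/T,\qquad r_i=\lambda_i+s,\qquad\kappa=s\log(2T)+\varepsilon .$$

The $\lambda_i$ are standard exponential variables. With probability $1-O(n^{-12})$, the square root of a Poisson variable is within $O(\sqrt L)$ of the square root of its mean. Together with Bernstein's inequality at dyadic values of $s$, this gives, with probability $1-O(n^{-11})$,

$$
n^{-13}\le\lambda_i\lesssim L,\quad|c/\rho-1|\lesssim\sqrt{L/n},\quad T_{\max}|\sqrt{y_i}-\sqrt{\lambda_i}|\le\frac\varepsilon L,\quad T_{\max}|y_i-\lambda_i|\le\varepsilon,\tag{4}
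$$

$$
\sum_i\frac{\Pi_i}{r_i}\lesssim n\log(2T)\lesssim\sum_{\lambda_i\le1/2}\frac1{r_i},\qquad\sum_i\frac{\Pi_is}{r_i^2}\lesssim n.\tag{5}
$$

With the same probability, each of the finitely many fixed intervals used below contains its expected number of the $\lambda_i$, up to a factor two. We condition on such $(z,y)$.

For fixed real weights $u_i$ and complex weights $u_i'$, Bernstein's inequality and a net of the sphere [17] give, with probability $1-O(e^{-p})$,

$$
\Big\|\sum_iu_i(\tilde a_i\tilde a_i^H-I_{x^\perp})\Big\|\lesssim\sqrt p\,\|u\|_2+p\|u\|_\infty,\qquad
\Big\|\sum_iu_i'\tilde a_i\Big\|\lesssim\sqrt p\,\|u'\|_2.\tag{6}
$$

We use (6) for polynomially many weight vectors, each determined by $(z,y)$ and the step sizes. In particular, for all $h$,

$$
\sum_i\Pi_i|a_i^Hh|^2\lesssim n\|h\|^2,\qquad\sum_i\Pi_i\frac s{r_i}|a_i^Hh|^2\lesssim\kappa n\|h\|^2.\tag{7}
$$

Let $\mathcal I=\{i:1/2\le\lambda_i\le1\}$. We also have

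$$
\big|\|a_i\|^2/p-1\big|\le\varepsilon\ \text{ for all }i,\qquad\sum_{i\in\mathcal I}(\operatorname{Re}\bar z_ia_i^Hh)_+^2\gtrsim n\|h\|^2\ \text{ for all }h\perp x.\tag{8}
$$

The second bound fails for a fixed $h$ with probability $e^{-\Omega(n)}$. It extends to all $h$ by (7) and a net of size $e^{O(p)}$. Call the measurement vectors *regular* if (6)–(8) hold. This has probability $1-O(n^{-11})$.

For regular vectors,

$$
\sum_{i\in\mathcal I}(\operatorname{Re}\bar z_ia_i^Hh)^2\gtrsim n\|h\|^2\quad\text{whenever }x^Hh\in\mathbb R.\tag{9}
$$

To see this, change the sign of $h$ so that $x^Hh\ge0$. Then (8) controls the component in $x^\perp$, and the triangle inequality with (7) controls the component along $x$.

We use two further classical facts.

- *Kirszbraun's theorem.* A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
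- *Gaussian concentration* [17]. A real $\Gamma$-Lipschitz function of a standard Gaussian vector has variance $O(\Gamma^2)$. It exceeds its mean by more than $O(\Gamma\sqrt m)$ with probability at most $e^{-m}$.

### 8.2 Proof of Theorem 5.1

Choose phases so that $x^Hv_k\ge0$, and put $e_k=v_k-x$. Note that $x^He_k=-\|e_k\|^2/2$. At time $k$, with $T=T_k$, define

$$
b_i=a_i^Hv_k,\quad\beta_i=|b_i|^2,\quad q_i=a_i^HX_ka_i,\quad Q_i=Tq_i,\quad\omega_i=T\Big(\frac{y_i}{q_i}-1\Big).
$$

We display the time index only when needed, and a superscript $+$ means time $k+1$. The matrix $W=\sum_i\omega_ia_ia_i^H$ is $-T$ times the gradient, so $v_k$ is its leading eigenvector.

By (2),

$$
Q_i=\|a_i\|^2/p+(T-1)\lambda_i+P_i+\zeta_i,
$$

where

$$
S_k=\sum_{l<k}\theta_le_l,\qquad P_i=2\operatorname{Re}(\bar z_ia_i^HS_k),\qquad\zeta_i=\sum_{l<k}\theta_l|a_i^He_l|^2 .
$$

From $Q_i^+=Q_i+\theta\beta_i$ and $T^+=T+\theta$, direct calculation gives

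$$
\omega_i^+-\omega_i=\theta\Big[\frac{y_i(y_i-\beta_i)}{q_iq_i^+}-ss^+\omega_i\omega_i^+\Big].\tag{10}
$$

Let $\mathcal G_t$ be the event that the vectors are regular and

$$
|P_i(k)|\le\eta^2,\qquad\zeta_i(k)\le\eta\qquad\text{for all }i\text{ and all }k\le t.
$$

We compare the trajectory with the ideal values

$$q_i^0=s+(1-s)\lambda_i,\qquad\omega_i^0=(\lambda_i-1)/q_i^0 .$$

Put $\Delta_i=\varepsilon+|P_i|+\zeta_i$. On $\mathcal G_t$, at all times $k\le t$, we have $\Delta_i\lesssim\eta$. Since $\omega_i=(Ty_i-Q_i)/q_i$ and $Ty_i-Q_i=\lambda_i-1+O(\Delta_i)$, we obtain

$$
\begin{gathered}
y_i\le r_i,\qquad r_i/\Pi_i\le q_i,\,q_i^0\lesssim r_i,\qquad|q_i-q_i^0|\le s\Delta_i,\\
|\omega_i|,\,|\omega_i^0|\le\frac{\Pi_i}{r_i},\qquad|\omega_i-\omega_i^0|\le\frac{\Pi_i\Delta_i}{r_i},\qquad-\omega_i\gtrsim\frac1{r_i}\ \text{ if }\lambda_i\le\tfrac12 .
\end{gathered}\tag{11}
$$

For $k<t$, the bound on $\zeta_i^+$ also gives

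$$
\theta_k\beta_i(k)\le(\theta_*+\eta)\Pi_i.\tag{12}
$$

The values of $s$ and $r_i$ at consecutive times differ by at most a factor two.

Define the norm

$$
\|h\|_{(k)}^2:=n\|h\|^2+\sum_i\frac{|a_i^Hh|^2}{r_i(k)} .
$$

By (7), inserting factors $\Pi_i$ in the sum increases this norm by at most a constant factor. Also $\|x\|_{(k)}^2\le2n$ and $\|h\|_{(k)}^2\lesssim nT\kappa\|h\|^2$.

The proof rests on three lemmas. In each, $t$ satisfies (3).

**Lemma 8.1.** *On $\mathcal G_t$, let $k\le t$, let $\mu$ be the largest eigenvalue of $W$, and put $M=\mu I-W$. Then*
$$\|e_k\|_{(k)}^2\lesssim n(\varepsilon^2L+\|\Delta\|_\infty^2)\lesssim n\eta^2,$$
*and $h^HMh\asymp\|h\|_{(k)}^2$ whenever $|x^Hh|\le\sqrt\eta\,\|h\|$. The lower bound persists if one index $j$ is deleted from both $W$ and the norm, with $\mu$ unchanged.*

*Proof.* See Section 8.3.

Let $v,v'$ be unit vectors within $O(\eta)$ of $x$, with $x^Hv,x^Hv'\ge0$. Then $|x^H(v-v')|\lesssim\eta\|v-v'\|$, so the lemma applies to their difference.

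**Lemma 8.2.** *On $\mathcal G_t$,*
$$\sum_{k<t}\theta_kT_k\|e_k\|^2\lessapprox\eta^6,\qquad\sum_{k<t}\theta_k\|e_k\|\lessapprox\eta^3 .$$

*Proof.* See Section 8.4.

**Lemma 8.3.** *For each $j$ and $t\ge1$,*
$$\mathbb P\big(\mathcal G_t\cap\{|P_j(t)|>\eta^2/2\ \text{ or }\ \zeta_j(t)>\eta/2\}\big)\le2n^{-20}.$$

*Proof.* See Section 8.5.

We first show that $\mathcal G_t$ holds throughout. Divide each $\theta_k$ into $n^2$ equal pieces. Stopping after any piece gives a schedule with a shortened last step, to which the lemmas apply. We include these schedules in the definition of regularity.

One piece changes $P_i$ and $\zeta_i$ by $O(p/n^2)$, which is less than $\eta^2/2$. So the halved bounds after one piece imply the original bounds after the next, and Lemma 8.3 halves them again. Initially $P_i=\zeta_i=0$. Induction and a union bound prove $\mathcal G_t$ for all $t$ in (3). The total failure probability, including that of (4)–(8), is at most $n^{-10}$.

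*Part 1.* By (2),
$$\|X_t-xx^H\|_*\le2s\Big(1+\sum_{k<t}\theta_k\|e_k\|\Big).$$
Apply Lemma 8.2 and the bound on $c/\rho$ in (4).

*Part 2.* Up to a term independent of $X$, the objective is $c\sum_iD(y_i,q_i)$, where $D(y,q)=q-y+y\log(y/q)\ge0$. We use the elementary bounds

$$
\frac{(q-y)^2}{2\max(q,y)}\le D(y,q)\le\frac{(q-y)^2}q,\qquad D(y,q)\lesssim\Big(1+\log_+\frac yq\Big)(\sqrt y-\sqrt q)^2 .
$$

We have $q_i-y_i=s(1-\lambda_i+O(\eta))$. Hence (5) and (11) give
$$\sum_iD(y_i,q_i)\asymp ns^2\log(2T).$$
The optimal value of this sum lies between $0$ and $\sum_iD(y_i,\lambda_i)$, which is $O(n\varepsilon^2s^2)$ by (4). Since $cn=N$, part 2 follows.

*Part 3.* Lemma 8.1 on $x^\perp$ gives an eigengap of order at least $n$ for $W$. By (7) and (11), $\|W\|\lesssim nT$. ∎

### 8.3 Proof of Lemma 8.1

Let $h\perp x$, and let $\delta_0<1/4$ be a small absolute constant. On $\{\lambda_i\ge\delta_0\}$ we have $|\omega_i^0|\le\Pi_i$ and $|\omega_i-\omega_i^0|\le\eta\Pi_i$. By (6), (7) and (11),

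$$
h^HWh\le\Big(\sum_{\lambda_i\ge\delta_0}\omega_i^0+o(n)\Big)\|h\|^2-c_1\sum_{\lambda_i<\delta_0}\frac{|a_i^Hh|^2}{r_i}.
$$

For $\lambda_i<\delta_0$ we have $|\omega_i\lambda_i|\le2$. Therefore

$$
\mu\ge x^HWx\ge\sum_{\lambda_i\ge\delta_0}\omega_i^0\lambda_i-4\delta_0n-o(n).
$$

Now $\omega_i^0(\lambda_i-1)=(\lambda_i-1)^2/q_i^0$ is nonnegative, and is at least $1/4$ when $1/4\le\lambda_i\le1/2$. Subtract the two displays and take $\delta_0$ small. With (7), this yields

$$
h^HMh\gtrsim\|h\|_{(k)}^2\qquad(h\perp x).\tag{13}
$$

Deleting an index with $\lambda_j<\delta_0$ removes the same term from both sides of this argument. Deleting any other index changes $h^HWh$ by $\lessapprox p\|h\|^2$, which is negligible.

Write $v_k=\gamma x+g$ with $g\perp x$. Since $Mv_k=0$, we have $g^HMg=\gamma\,g^HWx$. By (5), (6), (11) and Cauchy-Schwarz,

$$
|g^HWx|\le\|g\|\Big\|\sum_i\omega_i^0z_i\tilde a_i\Big\|+\|\Delta\|_\infty\sum_i\frac{\Pi_i|z_i|}{r_i}|a_i^Hg|
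\lesssim(\varepsilon\sqrt L+\|\Delta\|_\infty)\sqrt n\,\|g\|_{(k)} .
$$

Together with (13) and $1-\gamma\le\|g\|^2$, this proves the bound on $e_k$.

It follows that $|\mu|\lesssim\|v_k\|_{(k)}^2\lesssim n$. Hence $|h^HMh'|\lesssim\|h\|_{(k)}\|h'\|_{(k)}$ for all $h,h'$, with or without the index $j$. If $|x^Hh|\le\sqrt\eta\|h\|$, the component of $h$ along $x$ has $\|\cdot\|_{(k)}$-norm $O(\sqrt\eta)\|h\|_{(k)}$. So (13) extends to such $h$. ∎

### 8.4 Proof of Lemma 8.2

Define

$$
\Lambda_k=\mu-x^HWx=e_k^HMe_k\asymp\|e_k\|_{(k)}^2,\qquad J_k=\sum_{l<k}\theta_lT_l\|e_l\|^2 .
$$

By Cauchy-Schwarz,

$$
\|S_k\|\le\sum_{l<k}\theta_l\|e_l\|\lesssim\sqrt{J_k\log(2T_k)}.\tag{14}
$$

It therefore suffices to show $J_t\lessapprox\varepsilon$.

Fix $k<t$ and put $u=v^+-v$. Write (10) as $\omega_i^+-\omega_i=\theta[w_i(\lambda_i-\beta_i)+\varphi_i]$, where

$$
w_i=\frac{y_i}{q_iq_i^+}\le\frac{\Pi_i}{r_i},\qquad\varphi_i=w_i(y_i-\lambda_i)-ss^+\omega_i\omega_i^+ .
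$$

The definition of $\Lambda$ gives

$$
\Lambda^+-\Lambda=-u^HMu+\theta\sum_i\big[w_i(\lambda_i-\beta_i)+\varphi_i\big](\beta_i^+-\lambda_i).
$$

**The descent term.** Since $\beta_i^+-\beta_i=2\operatorname{Re}(\bar b_ia_i^Hu)+|a_i^Hu|^2$,

$$
(\lambda_i-\beta_i)(\beta_i^+-\lambda_i)\le-\tfrac12(\beta_i-\lambda_i)^2+(2\beta_i+\lambda_i)|a_i^Hu|^2 .
$$

By (12) and Lemma 8.1, the last term contributes at most $\frac12u^HMu$ when $\theta_*$ is small.

On $\mathcal I$ we have $w_i\gtrsim1$. With $g$ the component of $e$ in $x^\perp$,
$$\beta_i-\lambda_i\ge2\operatorname{Re}(\bar z_ia_i^Hg)-\lambda_i\|e\|^2 .$$
So (8) gives $\sum_iw_i(\beta_i-\lambda_i)^2\gtrsim n\|e\|^2$. Since $e^+=e+u$, we obtain

$$
\Lambda^+-\Lambda\le-c_2\theta n(\|e\|^2+\|e^+\|^2)+\theta\sum_i\varphi_i\big(2\operatorname{Re}\bar z_ia_i^He^++|a_i^He^+|^2\big).\tag{15}
$$

**The drift term.** Write $\varphi_i=-\chi_i+\tilde\varphi_i$, where $\chi_i=ss^+\omega_i^0\omega_i^{0+}$. The weights $\chi_i$ do not depend on the $\tilde a_i$. By (4) and (11),

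$$
0\le\chi_i\le\frac{\Pi_is^2}{r_i^2},\qquad|\tilde\varphi_i|\le\Pi_i\Big[\frac{\varepsilon s}{r_i}+\frac{s^2}{r_i^2}\big(|P_i|+|P_i^+|+\zeta_i^+\big)\Big].
$$

In particular $\varphi_i\le\eta\Pi_i$, so the quadratic part of the sum in (15) is at most $O(\eta)n\|e^+\|^2$. The linear part has four contributions, which we bound using (5)–(7).

- For $\chi$, we have $\sum_i\chi_i^2\lambda_i\lesssim ns^2$ and $\sum_i\chi_i\lambda_i\lesssim\kappa n$. The component of $e^+$ in $x^\perp$ contributes $O(\varepsilon sn\|e^+\|)$ by (6). The component along $x$ contributes $O(\kappa n\|e^+\|^2)$.
- The term $\varepsilon s/r_i$ contributes $O(\varepsilon\sqrt L\,sn\|e^+\|)$.
- Since $|P_i|\le2|z_i||a_i^HS|$, the terms $P_i$ and $P_i^+$ contribute $O\big(\kappa sn(\|S\|+\|S^+\|)\|e^+\|\big)$.
- The term $\zeta_i^+$ contributes $O(s\sqrt{\kappa n\Xi}\,\|e^+\|)$, where $\Xi=\sum_is(\zeta_i^+)^2/r_i^2$.

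We have both $\Xi\lesssim n$ and $\Xi\le T\eta\sum_i\zeta_i^+\lesssim T\eta nJ^+$. Hence $\kappa\Xi\lesssim n(\eta LJ^++\varepsilon)$.

Insert these bounds in (15), and use (14) and Young's inequality:

$$
\Lambda^+-\Lambda\le\theta n\Big[-c_3(\|e\|^2+\|e^+\|^2)+O(\kappa)\|e^+\|^2+O(s^2)\big(\varepsilon L+(\kappa^2\log(2T)+\eta L)J^+\big)\Big].
$$

**Summation.** Let $Y=T\Lambda/n+c_3J/2$. Note that
$$T^+\Lambda^+-T\Lambda=T^+(\Lambda^+-\Lambda)+\theta\Lambda,\qquad\Lambda\lesssim nT\kappa\|e\|^2 .$$
The resulting terms $O(\theta T\kappa)(\|e\|^2+\|e^+\|^2)$ are absorbed by the negative term once $T$ exceeds an absolute constant $\bar T$. Before that, they are $O(\theta)(Y+Y^+)$, because $\|e\|^2\lesssim\Lambda/n$. Thus

$$
Y^+-Y\lesssim\theta s\varepsilon L+\theta\big[\mathbf 1_{T\le\bar T}+s\kappa^2\log(2T)+s\eta L\big](Y+Y^+).
$$

The coefficients of $Y+Y^+$ are each $O(\theta_*)$, and their sum over time is $O(1)$. Also $\sum_k\theta_ks_k\lesssim L$, and $Y_0\lesssim\varepsilon^2L$ by Lemma 8.1. The discrete Gronwall inequality gives $Y_t\lesssim\varepsilon L^2$. ∎

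### 8.5 Proof of Lemma 8.3

Fix all vectors except $a:=a_j$, whose component $\tilde a_j$ remains Gaussian. Call $a$ *good* if $\mathcal G_t$ holds. We compare the runs for two good values $a,a'$, and write $\delta$ for the difference of corresponding quantities.

Since $v^HWv-v'^HWv'=\delta e^HM\delta e$, and symmetrically for $W'$,

$$
\sum_{i\ne j}\delta\omega_i\,\delta\beta_i=\delta e^H(M+M')\delta e-R^{(1)},
$$

where

$$
R^{(1)}:=\omega_j\big(|a^Hv|^2-|a^Hv'|^2\big)+\omega_j'\big(|a'^Hv'|^2-|a'^Hv|^2\big).
$$

Put $\sigma:=\omega_jb_j$ and $R^{(2)}:=2\operatorname{Re}[(\sigma a-\sigma'a')^H\delta e]$. Expanding the squares gives
$$R^{(1)}=R^{(2)}-\omega_j|a^H\delta e|^2-\omega_j'|a'^H\delta e|^2 .$$
The last two terms delete the index $j$ from $M$ and $M'$. Lemma 8.1 therefore gives

$$
\sum_{i\ne j}\delta\omega_i\,\delta\beta_i\ge c_4\|\delta e\|_{(k)}^2-R\tag{16}
$$

in two versions.

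- *Version 1:* $R=R^{(1)}$, and the norm includes the term $|a^H\delta e|^2/r_j$.
- *Version 2:* $R=R^{(2)}$, and the norm omits the index $j$.

In either version, define

$$
\mathcal D_k=\sum_{l<k}\theta_l\|\delta e_l\|_{(l)}^2,\qquad
\mathcal E_k=\mathcal D_k+n\max_{l\le k}\|\delta S_l\|^2,
$$

$$
\mathcal M_k=\max_{l\le k}s_l\mathcal E_l,\qquad
\mathcal R_k=\max_{0\le k'\le k}\sum_{l<k'}\theta_lR_l .
$$

A *block* consists of the times at which $T$ lies in one dyadic interval. There are $O(L)$ blocks, and $k_0$ always denotes the first time in a block. Finally, let

$$
Z_k=\big(\sqrt{s/r_i}\;\zeta_i(k)\big)_{i\ne j},\qquad
d_k^2=\sum_{i\ne j}\frac{(\delta Z_k)_i^2}{r_i}=\sum_{i\ne j}\frac s{r_i^2}\,\delta\zeta_i(k)^2 .
$$

**Proposition 8.4.** *For good $a,a'$ and $k\le t$, in either version,*

$$
\mathcal E_k\lesssim\mathcal R_k+\sum_{k_0\le k}d_{k_0}^2,\qquad
\|\delta Z_k\|^2\lesssim\eta L\,\mathcal M_k,\qquad
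\mathcal M_k\lesssim\max_{l\le k}s_l\mathcal R_l.\tag{17}
$$

*Proof.* See Section 8.6.

**Step 1: Lipschitz bounds.** We use version 2. Split $\sigma=\sigma^0+\sigma^1$, where $\sigma^0=\omega_j^0z_j$.

The sequence $\omega_j^0$ is monotone in time. So the supremum and total variation of $\sigma^0$ up to time $k$ are $\lessapprox r_j(k)^{-1/2}$. By (11),
$$|\sigma^1|\lessapprox\eta r_j^{-1/2}+|a^He|/r_j,\qquad\text{and hence}\qquad\sum_{l<k}\theta_l|\sigma_l^1|^2\lessapprox\frac{\eta T_k}{r_j(k)} .$$

In particular, $\sum_{l<k}\theta_l|\sigma_l|^2\lessapprox T_k^2$. Cauchy-Schwarz gives $\mathcal R_k\lessapprox T_k\sqrt{p\,\mathcal E_k/n}$, and then (17) gives $\mathcal M_t\lessapprox T_t$. Thus, for any two good values,

$$
\sum_{l<t}\theta_l\|\delta e_l\|^2\lessapprox T_t^2/n.\tag{18}
$$

Partition the good values into *cells*, so that within a cell each $\sigma_l$, $l<t$, varies by at most $n^{-3}$. Since $|\sigma_l|\le n$, there are at most $e^m$ cells, where $m:=30tL$.

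Let $a,a'$ lie in one cell, and write
$$\sigma a-\sigma'a'=(\sigma^0+\sigma^1)(a-a')+(\sigma-\sigma')a' .$$
Apply summation by parts to the $\sigma^0$ term and Cauchy-Schwarz to the others. This gives

$$
\mathcal R_k\lessapprox\Big(\frac{1+\eta T_k}{r_j(k)}\Big)^{1/2}\Big(\|a-a'\|+\frac1n\Big)\sqrt{\mathcal E_k/n}.
$$

Since $s\le r_j$, the last two bounds of (17) now imply

$$
\|\delta Z_k\|\le\Gamma_k\Big(\|a-a'\|+\frac1n\Big),\qquad\Gamma_k^2\lessapprox\frac1n\Big(\eta+\frac{\eta^2}{r_j(k)}\Big).\tag{19}
$$

**Step 2: Typical pairs.** Fix a cell and a maximal $1/n$-separated subset of it. On this subset, $Z_k$ is $2\Gamma_k$-Lipschitz. Its Kirszbraun extension $\tilde Z_k$ is within $4\Gamma_k/n$ of $Z_k$ on the whole cell.

Let $a,a'$ be independent, with the unrestricted law of $a_j$ given $z_j$. Each coordinate of $\tilde Z_k$ has variance $O(\Gamma_k^2)$. So the quantity
$$\Big(\sum_{i\ne j}(\delta\tilde Z_k)_i^2/r_i\Big)^{1/2}$$
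has mean $O(\Gamma_k\sqrt{nL})$, by (5). It is $O(\Gamma_k\sqrt{T_k})$-Lipschitz in $(a,a')$, and $T_km\le n$. By Gaussian concentration, all pairs in the cell outside a set of product measure $e^{-5m}$ satisfy

$$
d_k^2\lessapprox\eta+\eta^2/r_j(k)\qquad\text{for all }k\le t.\tag{20}
$$

Next, fix one good value $a^\circ$ as a reference. If there is none, there is nothing to prove. Outside a set of probability $n^{-20}$,
$$|a^He_l^\circ|\lesssim\sqrt L\,\|e_l^\circ\|\qquad\text{for all }l<t.$$
Discard that exceptional set from every cell.

For fixed good $a'$, the Gaussian tail bound gives
$$|a^H(e_l'-e_l^\circ)|\lesssim\sqrt m\,\|e_l'-e_l^\circ\|\qquad\text{for all }l<t,$$
except with probability $e^{-5m}$. Apply Lemma 8.2 to $a^\circ$, and (18) to the pair $a',a^\circ$. Since $mT_t^3/n\lessapprox p^{-1/5}$, we obtain

$$
\sum_{l<t}\theta_l\big(|a^He_l'|+|a^He_l'|^2\big)\lessapprox\eta^3.\tag{21}
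$$

The same holds with $a$ and $a'$ exchanged.

Call a pair in a cell *typical* if it satisfies (20) and both forms of (21). The other pairs in that cell have product measure at most $e^{-4m}$.

**Step 3: The energy of a typical pair.** We use version 1. By symmetry, it suffices to bound the first half of $R^{(1)}$. Multiplied by $\theta$, it equals

$$
\omega_j(P_j^+-P_j)+\theta\omega_j|a^He|^2-\theta\omega_j\big(|a^Hv'|^2-\lambda_j\big).\tag{22}
$$

Sum over times $l<k$. By (21), the third term contributes $\lessapprox\eta^3/r_j(k)$. By (11) we have the one-sided bound $\omega_j\le\Pi_j$, so the second contributes $\lessapprox\eta$.

For the first term, let $\tilde Q_l=Q_j(l)-P_j(l)$. For $|\xi|\le\eta^2$, define

$$
\psi_l(\xi)=\frac{T_l^2y_j}{\tilde Q_l+\xi}-T_l,\qquad\Psi_l(\xi)=\int_0^\xi\psi_l .
$$

Then $\omega_j(l)=\psi_l(P_j(l))$, and $|\psi_l|,|\psi_l'|\lessapprox1/r_j(l)$ as in (11). Since $\tilde Q_{l+1}=\tilde Q_l+\theta_l(\lambda_j+|a^He_l|^2)$, the identity (10) gives

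$$
\sum_{l<k}\sup_\xi|\psi_{l+1}(\xi)-\psi_l(\xi)|\lessapprox\sum_{l<k}\theta_l\Big[\frac{|y_j-\lambda_j|+|a^He_l|^2}{r_j(l)}+\frac{s_l^2}{r_j(l)^2}\Big]\lessapprox\frac1{r_j(k)}.
$$

By Taylor's theorem, $\omega_j(P_j^+-P_j)$ differs from $\Psi_l(P_j^+)-\Psi_l(P_j)$ by
$$\lessapprox(P_j^+-P_j)^2/r_j\le4\theta_l|a^He_l|^2 .$$
These errors sum to $\lessapprox\eta$. The main terms sum to

$$
\Psi_k(P_j(k))-\sum_{l<k}(\Psi_{l+1}-\Psi_l)(P_j(l+1))\lessapprox\eta^2/r_j(k).
$$

Hence $\mathcal R_k\lessapprox\eta+\eta^2/r_j(k)$. Combining this with (17) and (20),

$$
\mathcal E_k\lessapprox\eta+\eta^2/r_j(k)\qquad(k\le t).\tag{23}
$$

**Step 4: Conclusion.** For a typical pair, (21), (23) and $\lambda_j\le r_j$ give

$$
|P_j(t)|\le2|z_j|\big(|a^HS_t'|+\|a\|\,\|\delta S_t\|\big)\lessapprox\eta^3+\sqrt{p/n}\lesssim\eta^3 .
$$

Consider the times $l<t$ in one block, and let $k\le t$ be the time just after them. By the definition of the version 1 norm,

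$$
\sum_{l\text{ in the block}}\theta_l|a^H\delta e_l|^2\lesssim\min\{r_j(k),\,p/n\}\,\mathcal E_k\lessapprox\eta^2 .
$$

Summing over blocks and using (21) gives $\zeta_j(t)\lessapprox\eta^2$. For $B$ large, both halved bounds therefore hold for every $a$ that belongs to a typical pair.

Let $F$ be the part of a cell where a halved bound fails. No pair in $F\times F$ is typical, so $\mathbb P(F)^2\le e^{-4m}$. Summing over the cells and adding the discarded set gives probability at most $e^{-m}+n^{-20}\le2n^{-20}$. This bound is uniform in the other measurement vectors. ∎

### 8.6 Proof of Proposition 8.4

All sums over $i$ omit $j$. For these indices, $\delta Q_i=\delta P_i+\delta\zeta_i$ and $\delta b_i=a_i^H\delta e$. For $k'\le k$, Cauchy-Schwarz gives

$$
|\delta\zeta_i(k)-\delta\zeta_i(k')|^2\le4\eta\sum_{k'\le l<k}\theta_l|\delta b_i(l)|^2,\tag{24}
$$

$$
|\delta Q_i(k)-\delta Q_i(k')|^2\lesssim T_kr_i(k)\sum_{k'\le l<k}\theta_l|\delta b_i(l)|^2.\tag{25}
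$$

In (25) we used $\sum_{l<k}\theta_l(\beta_i+\beta_i')\le Q_i(k)+Q_i'(k)\lesssim T_kr_i(k)$.

Put

$$
w_i^0=\frac{y_i}{(q_i^0)^2},\qquad\tilde w_i=\frac{y_i}{q_iq_i'},\qquad U_k=\sum_iw_i^0\,\delta Q_i^2,\qquad G_k=\sum_i\frac{\Pi_is}{r_i^2}\,\delta Q_i^2 .
$$

Then $\delta\omega_i=-\tilde w_i\,\delta Q_i$ and $U_0=0$. By (11),

$$
w_i^0\le\frac{\Pi_i}{r_i},\qquad|\tilde w_i-w_i^0|\le\frac{\eta\Pi_is}{r_i^2},\qquad|w_i^{0+}-w_i^0|\le\frac{\theta\Pi_is^2}{r_i^2}.
$$

Since $\delta Q_i^+=\delta Q_i+\theta\,\delta\beta_i$,

$$
\begin{aligned}
U^+-U={}&-2\theta\sum_i\delta\omega_i\,\delta\beta_i+\theta^2\sum_iw_i^0\,\delta\beta_i^2\\
&+\sum_i(w_i^{0+}-w_i^0)(\delta Q_i^+)^2+2\theta\sum_i(w_i^0-\tilde w_i)\,\delta Q_i\,\delta\beta_i .
\end{aligned}
$$

The first term is controlled by (16). For the second, use $\delta\beta_i^2\le2(\beta_i+\beta_i')|\delta b_i|^2$ and (12). It is $O(\theta_*+\eta)\,\theta\|\delta e\|_{(k)}^2$, and is absorbed by the first. The third is $O(\theta sG^+)$.

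By Young's inequality, the fourth is at most

$$
\eta\theta\|\delta e\|_{(k)}^2+\eta\theta\sum_i\frac{\Pi_is^2}{r_i^3}(\beta_i+\beta_i')\,\delta Q_i^2 .
$$

Sum its last part over the times $l<k$ in one block. The result is

$$
\lesssim\eta\sum_i\frac{\Pi_is}{r_i^2}\max_l\delta Q_i(l)^2\lesssim\eta\,(G_{k_0}+\mathcal D_k),
$$

where the second step uses (25). Since $\eta L$ is small, we obtain

$$
U_k+\mathcal D_k\lesssim\mathcal R_k+\sum_{l<k}\theta_ls_lG_{l+1}+\eta\sum_{k_0\le k}G_{k_0}.\tag{26}
$$

On $\mathcal I$ we have $w_i^0\gtrsim1$, and (9) survives the deletion of one index. With (24), this gives

$$
n\|\delta S_k\|^2\lesssim U_k+\eta\mathcal D_k .
$$

To bound $G_l$, let $k_0$ start the block containing $l$, and write
$$\delta Q_i(l)=\delta P_i(l)+[\delta\zeta_i(l)-\delta\zeta_i(k_0)]+\delta\zeta_i(k_0).$$
Apply (7) to the first term and (24) to the second. For the third, use the definition of $d_{k_0}$ when $\lambda_i\le1$, and (24) with $k'=0$ otherwise. This yields

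$$
G_l\lesssim(\kappa_l+\eta)\mathcal E_l+d_{k_0}^2 .
$$

Substitute these two bounds in (26). The sum of $\theta_ls_l$ over a block is $O(1)$, and the terms $O(\eta L)\mathcal E_k$ can be absorbed. We are left with

$$
\mathcal E_k\lesssim\mathcal R_k+\sum_{k_0\le k}d_{k_0}^2+\sum_{l<k}\theta_ls_l\kappa_l\,\mathcal E_{l+1}.
$$

The coefficients $\theta_ls_l\kappa_l$ are each $O(\theta_*)$ and have bounded sum. Gronwall's inequality proves the first bound in (17).

The ratio $s/r_i$ decreases with time. So (24), summed block by block, gives

$$
\|\delta Z_k\|^2\le4\eta\sum_{l<k}\theta_ls_l\|\delta e_l\|_{(l)}^2\lesssim\eta L\,\mathcal M_k,
$$

which is the second bound.

Finally, $d_{k_0}^2\le T_{k_0}\|\delta Z_{k_0}\|^2$, and the $T_{k_0}$ grow geometrically. Hence $s_l\sum_{k_0\le l}d_{k_0}^2\lesssim\eta L\,\mathcal M_k$ for $l\le k$. Multiply the first bound at time $l$ by $s_l$, maximize over $l\le k$, and absorb this term. The third bound follows. ∎
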